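\documentclass{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\n}[1]{\|#1\|}
\newcommand{\ns}[1]{\|#1\|^2}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\tdo}{\widetilde{O}}
\newcommand{\tdtheta}{\widetilde{\Theta}}
\newcommand{\mathG}{\mathscr{G}}
\newcommand{\mathL}{\mathscr{L}}
\newcommand{\hess}{\mathcal{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Stabilized SVRG Revisited: A Simple Proof by Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance reduction makes it cheap to find a point with small gradient in a nonconvex finite sum, but such a point may be a saddle. \citet{ge2019} proved that their algorithm Stabilized SVRG reaches an $\epsilon$-second-order stationary point after $\tdo(n^{2/3}/\epsilon^2+n/\epsilon^{1.5})$ stochastic gradients, where the Hessian Lipschitz constant of the individual functions enters only through logarithms. Their proof follows the iterates through two phases and several eigenspaces of the Hessian. In this paper, we give a short proof of the same theorem for the same algorithm. We multiply the iterates by a geometric discount and apply the descent inequality that the first-order analysis already needs. The only result on sampling that we quote is Hoeffding's inequality for vectors.
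\end{abstract}

\section{Introduction}

Many learning problems ask to minimize a nonconvex average $f(x)=\frac1n\sum_{i=1}^n f_i(x)$. A small gradient is a weak guarantee for such a function, because it does not exclude saddle points. One therefore looks for second-order stationary points, where the Hessian also has no significantly negative eigenvalue (see Definition~\ref{def:sosp}). Gradient methods find these points once they are randomly perturbed \citep{ge2015,jin2017,jin2021}.

The SVRG algorithm \citep{johnson2013} avoids most full gradient computations, and reaches gradient norm $\epsilon$ with $O(n+n^{2/3}/\epsilon^2)$ stochastic gradients \citep{reddi2016,allen2016,li2018}. A second-order guarantee can be added through a separate search for negative curvature \citep{xu2018,allen2018}. \citet{ge2019} showed that this search is unnecessary. Their Stabilized SVRG perturbs a point with small gradient, subtracts that gradient from the next updates, and otherwise runs SVRG.

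The difficult part of their theorem concerns two Hessian Lipschitz constants: $\rho$ for the average $f$, and $\rho'$ for the individual $f_i$. The ratio $\rho'/\rho$ can be of the order of the dimension \citep[Appendix F]{ge2019}. The usual escape argument works in a ball whose radius is set by $\rho'$, while the theorem needs escape from a ball whose radius is set by $\rho$. \citet{ge2019} close this gap with a two-phase analysis, which splits the space according to the spectrum of the Hessian and runs three inductions with seven hypotheses in total. The SSRGD algorithm \citep{li2019,li2022} has a simpler analysis and a better dependence on $n$. However, it uses a different gradient estimator, and its bound is polynomial in $\rho'$. We know of no other proof of the theorem for Stabilized SVRG.

Does this theorem need more than the tools of the first-order analysis? In this paper, we show that it needs very little more. Near a saddle point, SVRG is an inexact gradient method on a quadratic. After the $t$-th iterate is multiplied by $\beta^t$, with $\beta$ slightly below one, it is an inexact gradient method on a slightly more convex quadratic. The descent inequality for that quadratic (Lemma~\ref{lem:discount}) does both jobs. For the difference of two runs, it shows that the iterates leave the small ball. For a single stabilized run, it shows that leaving the small ball forces them to leave the large one. See Table~\ref{tab} for a comparison.

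\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Analysis & Algorithm & Dependence on $\rho'$ & Escape argument\\\hline
\citet{li2019} & SSRGD & polynomial & induction on coupled runs\\\hline
\citet{ge2019} & Perturbed SVRG & polynomial & induction on coupled runs\\\hline
\citet{ge2019} & Stabilized SVRG & polylogarithmic & eigenspaces, three inductions\\\hline
This paper & Stabilized SVRG & polylogarithmic & one inequality, used twice\\\hline
\end{tabular}
\caption{Second-order analyses of variance reduction without negative curvature search}\label{tab}
\end{table}

Several ingredients come from earlier work, and we reprove them in the form we need. Coupling two runs and bounding the volume of bad perturbations is due to \citet{jin2017}; see also \citet{jin2021}. The descent inequality is a version of those in \citet{li2018} and \citet{ge2019}, and turning distance into decrease is the ``improve or localize'' principle of \citet{jin2018}. The variance bound for coupled SVRG runs and the treatment of random epoch lengths follow \citet{ge2019}. Exponential weights and logarithmic convexity are classical for differential inequalities \citep{agmon1967}. Such weights also appear in the Lyapunov--Perron method, which \citet{qiu2026} use to prove asymptotic saddle avoidance. Our contribution is Lemma~\ref{lem:discount} and its two applications.

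\section{Preliminaries}

\subsection{Notations}
The symbol $\n{\cdot}$ stands for the Euclidean norm and for the corresponding operator norm. The least eigenvalue of a symmetric matrix is $\lambda_{\min}(\cdot)$, and $\mathbb{B}_x(a)$ is the closed ball of radius $a$ around $x$. The allowed failure probability is $\zeta\in(0,1)$. The symbols $\tdo$ and $\tdtheta$ suppress factors that are polylogarithmic in the problem parameters, including $d$, $\rho'$ and $1/\zeta$.

\subsection{Finite-Sum Objective and Stationary Points}
Let $f=\frac1n\sum_{i=1}^n f_i$ be a function on $\R^d$ with $f^*:=\inf f>-\infty$. One stochastic gradient is one evaluation of some $\nabla f_i$. We write $\Delta f:=f(x_{\rm init})-f^*$, where $x_{\rm init}$ is the initial point.

\begin{assumption}\label{as}
Every $\nabla f_i$ is $L$-Lipschitz, every $\nabla^2 f_i$ is $\rho'$-Lipschitz, and $\nabla^2 f$ is $\rho$-Lipschitz.
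\end{assumption}

Integrating the Hessian along a segment gives
\begin{equation}\label{eq:taylor}
\n{\nabla f(x)-\nabla f(x')-\nabla^2 f(\tx)(x-x')}\le \rho a\n{x-x'}
\qquad\text{for } x,x'\in\mathbb{B}_{\tx}(a),
\end{equation}
and the same holds for $f_i$ with $\rho'$ in place of $\rho$.

\begin{definition}\label{def:sosp}
Put $\gamma:=\sqrt{\rho\epsilon}$. An $\epsilon$-second-order stationary point is a point $x$ with $\n{\nabla f(x)}\le\epsilon$ and $\lambda_{\min}(\nabla^2 f(x))\ge-\gamma$.
\end{definition}

\subsection{SVRG Algorithm}
Fix an epoch length $m$, a mini-batch size $b$ and a step size $\eta$. Let $s(t):=m\lfloor t/m\rfloor$ be the time of the latest snapshot. The \emph{SVRG sequence from $x_0$ with shift $c\in\R^d$} is
\[
x_{t+1}=x_t-\eta(v_t-c),\qquad
v_t=\nabla f(x_{s(t)})+\frac1b\sum_{i\in I_t}\big(\nabla f_i(x_t)-\nabla f_i(x_{s(t)})\big),
\]
where $I_t$ consists of $b$ fresh independent uniform samples from $\{1,\dots,n\}$. With $\hat f(x):=f(x)-\inner{c}{x}$ and $\xi_t:=v_t-\nabla f(x_t)$, the update reads $x_{t+1}=x_t-\eta\nabla\hat f(x_t)-\eta\xi_t$.

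\section{The Algorithms: Perturbed SVRG and Stabilized SVRG}

Algorithm~\ref{alg} restates Algorithms 4 and 5 of \citet{ge2019}, which differ only in the shift. They end an ordinary epoch by a random break, which amounts to the uniform length used here. We call one pass through the loop a \emph{round}.

\begin{algorithm}[ht]
\caption{Perturbed SVRG and Stabilized SVRG$(x_{\rm init},m,b,\eta,\delta,T_{\max},\mathG,\mathL)$}\label{alg}
\begin{algorithmic}[1]
\STATE $\tx\leftarrow x_{\rm init}$.
\LOOP
\IF{$\n{\nabla f(\tx)}>\mathG$}
\STATE \textbf{Ordinary epoch.} Draw $\tau$ uniformly from $\{1,\dots,m\}$.
\STATE Run SVRG from $x_0=\tx$ with shift $0$ for $\tau$ steps.
\ELSE
\STATE \textbf{Super epoch.} Set $c=0$ (Perturbed SVRG) or $c=\nabla f(\tx)$ (Stabilized SVRG).
\STATE Draw $x_0$ uniformly from $\mathbb{B}_{\tx}(\delta)$.
\STATE Run SVRG from $x_0$ with shift $c$ until the first $\tau\ge1$ with $\n{x_\tau-\tx}\ge\mathL$ or $\tau=T_{\max}$.
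\ENDIF
\STATE $\tx\leftarrow x_\tau$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Perturbed SVRG}
Without stabilization, the guarantee depends on $\sigma:=\max(1,\frac{\rho'}{m\rho})$. We obtain it on the way to the main theorem.

\begin{theorem}[{\citealp[Theorem 1]{ge2019}}]\label{thm:p}
Under Assumption~\ref{as}, there are parameters $b=\tdo(n^{2/3})$, $m=n/b$ (up to rounding), $\eta=\tdo(1/L)$, $\delta=\tdo(\min(\frac{\gamma}{\sigma^2\rho},\frac{\gamma^{1.5}}{\sigma\rho\sqrt L}))$, $T_{\max}=\tdo(L/\gamma)$, $\mathG=\tdo(\epsilon)$ and $\mathL=\tdo(\frac{\gamma}{\sigma\rho})$ for which the following holds with probability at least $1-\zeta$. Perturbed SVRG visits an $\epsilon$-second-order stationary point within
\[
\tdo\Big(n+\sigma^2\Big(\frac{n^{2/3}L\Delta f}{\epsilon^2}+\frac{n\sqrt\rho\,\Delta f}{\epsilon^{1.5}}\Big)\Big)
\]
stochastic gradients.
\end{theorem}

\subsection{Stabilized SVRG}
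The shift $c=\nabla f(\tx)$ makes $\tx$ an exact stationary point of $\hat f$. The main theorem says that this removes the factor $\sigma^2$.

\begin{theorem}[{\citealp[Theorem 2]{ge2019}}]\label{thm:s}
Under Assumption~\ref{as}, there are parameters $b=\tdo(n^{2/3})$, $m=n/b$ (up to rounding), $\eta=\tdo(1/L)$, $\delta=\tdo(\min(\frac{\gamma}{\rho},\frac{m\gamma}{\rho'}))$, $T_{\max}=\tdo(L/\gamma)$, $\mathG=\tdo(\epsilon)$ and $\mathL=\tdo(\gamma/\rho)$ for which the following holds with probability at least $1-\zeta$. Stabilized SVRG visits an $\epsilon$-second-order stationary point within
\[
\tdo\Big(n+\frac{n^{2/3}L\Delta f}{\epsilon^2}+\frac{n\sqrt\rho\,\Delta f}{\epsilon^{1.5}}\Big)
\]
stochastic gradients.
\end{theorem}

The original statements leave the term $n$ implicit. The last term absorbs it whenever $\epsilon^{1.5}\le\sqrt\rho\,\Delta f$. It cannot be dropped in general, because the algorithm computes a full gradient before its first move.

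\subsection{Choice of Parameters}\label{sec:param}
We assume $\gamma\le L$ until the end of Section~\ref{sec:main}, where the easier case $\gamma>L$ is treated. Let
\[
m=\lceil n^{1/3}\rceil,\qquad b=m^2,\qquad
\Lambda=dn\sigma\Big(2+\frac L\gamma\Big)\Big(2+\frac{L\Delta f}{\epsilon^2}\Big),\qquad
\iota=\Big\lceil C\log\frac\Lambda\zeta\Big\rceil,
\]
where $C\ge9$ is a large absolute constant. We use a short time $K$, a long time $T=T_{\max}$, a small radius $r$ and a large radius $R$:
\begin{equation}\label{eq:param}
\eta=\frac1{16\iota^2L},\qquad K=\Big\lceil\frac{3\iota}{\eta\gamma}\Big\rceil,\qquad T=\iota K,\qquad
R=\frac1{16\eta\rho T},\qquad r=\frac R{4\sigma},\qquad \mathG=\frac{\rho R^2}8 .
\end{equation}
The remaining two parameters are
\[
\mathL=R,\quad\delta=\frac r{16\sqrt T}\quad\text{(Stabilized SVRG)};\qquad\qquad
\mathL=r,\quad\delta=\frac r{16\sigma\sqrt T}\quad\text{(Perturbed SVRG)}.
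\]
Then $n\le mb\le8n$, $T=\tdtheta(L/\gamma)$, $R=\tdtheta(\gamma/\rho)$ and $\mathG=\tdtheta(\epsilon)$, so all the parameter bounds in the theorems hold.\footnote{In Theorem~\ref{thm:s}, our $\delta$ lies below the stated upper bound by a factor $\tdtheta(\sqrt{L/\gamma})$. The original proof also needs $\delta$ to lie below $\gamma/\rho$ by this factor, to pay for the term $L\delta^2/2$ in its Appendix D.4.} We will also use $\mathG\le\epsilon$, $\eta L\le1/4$ and $K\ge4\iota$.

Call an event \emph{negligible} if its probability is at most $(\iota\Lambda)^{O(1)}e^{-\Omega(\iota)}$, with absolute constants that do not depend on $C$. A union of $(\iota\Lambda)^{O(1)}$ such events has probability at most $\zeta$ once $C$ is large enough.

\section{Overview of Proof Techniques}

The plan is to show that $f$ keeps decreasing until a round starts at a second-order stationary point. This section states the lemmas and derives the theorems from them. The lemmas are proved in full in Appendices~\ref{app:grad} and~\ref{app:curv}.

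Probabilities concerning a round are conditional on all earlier rounds. Time restarts at $0$ in each round. For the analysis, we let the SVRG sequence of a round continue past the stopping time $\tau$.

\subsection{Exploiting Large Gradients}

Suppose that vectors $a_1,\dots,a_n$ are determined before $I_t$ is drawn. By Hoeffding's inequality (Appendix~\ref{app:tools}), with probability at least $1-e^{-\iota}$,
\begin{equation}\label{eq:conc}
\Big\|\frac1b\sum_{i\in I_t}a_i-\frac1n\sum_{i=1}^na_i\Big\|\le\frac\iota m\max_i\n{a_i}.
\end{equation}
For $a_i=\nabla f_i(x_t)-\nabla f_i(x_{s(t)})$, this gives
\begin{equation}\label{eq:noise}
\eta\n{\xi_t}\le\frac{\n{x_t-x_{s(t)}}}{16\iota m}.
\end{equation}
Errors of this size are paid for by the movement of the iterates. We state this for a general function and allow an additive error $\kappa$, so that the same lemma can be used at saddle points.

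\begin{lemma}[Descent]\label{lem:descent}
Let $g:\R^d\to\R$ have a $\frac12$-Lipschitz gradient, and let $N\ge1$. Suppose that for $0\le t<N$,
\[
u_{t+1}=u_t-\nabla g(u_t)+h_t,\qquad \n{h_t}\le\frac{\n{u_t-u_{s(t)}}}{4m}+\kappa .
\]
Then
\[
\frac12\sum_{t<N}\ns{\nabla g(u_t)}+\frac1{8N}\max_{t\le N}\ns{u_t-u_0}\le g(u_0)-g(u_N)+N\kappa^2 .
\]
\end{lemma}

Take $g=\eta\hat f$ and $\kappa=0$. Whenever \eqref{eq:noise} holds for all $t<\tau$, we get
\begin{equation}\label{eq:svrg}
\hat f(x_0)-\hat f(x_\tau)\ge\frac\eta2\sum_{t<\tau}\ns{\nabla\hat f(x_t)}+\frac{\ns{x_\tau-x_0}}{8\eta\tau}.
\end{equation}
Call an ordinary epoch \emph{productive} if it decreases $f$ by at least $D:=\eta m\mathG^2/4$, or if it ends at a point with gradient norm at most $\mathG$.

\begin{lemma}\label{lem:epoch}
An ordinary epoch is productive with probability at least $1/3$. The event that it increases $f$ is negligible.
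\end{lemma}

\subsection{Exploiting Negative Curvature - Perturbed SVRG}

Everything in this subsection holds for both algorithms. Fix a super epoch that starts at $\tx$, and write $\hess:=\nabla^2f(\tx)$ and $y_t:=x_t-\tx$. We study sequences that follow the map $I-\eta\hess$ up to a sampling error and a linearization error.

\begin{definition}\label{def:lin}
A sequence $z_0,\dots,z_N$ is \emph{nearly linear} if, for $0\le t<N$,
\[
\n{z_{t+1}-(I-\eta\hess)z_t}\le\frac{\n{z_t-z_{s(t)}}}{16\iota m}+\frac1{16N}\max_{j\le t}\n{z_j}.
\]
\end{definition}

Without the errors, $\log\n{z_t}$ would be convex in $t$, so a bound on the total growth would also bound the early growth. Our key lemma recovers enough of this when the errors are present.

\begin{lemma}[Discounting]\label{lem:discount}
Let $z_0,\dots,z_N$ be nearly linear, with $N\ge4\iota$ and $\n{z_N}\le e^{\iota}\n{z_0}/\sqrt N$. Then
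\begin{enumerate}
\item[(a)] $\inner{z_0}{\hess z_0}\ge-\frac{3\iota}{\eta N}\ns{z_0}$;
\item[(b)] $\n{z_t}\le16\sqrt N\,\n{z_0}$ for all $t\le N/\iota$.
\end{enumerate}
\end{lemma}

The proof applies Lemma~\ref{lem:descent} to $u_t=(1-\iota/N)^tz_t$, which descends a quadratic $q$ with Hessian close to $\eta\hess+(\iota/N)I$. The hypothesis on $z_N$ makes $q(u_N)$ almost zero. So $q(u_0)$ cannot be very negative, which is (a). Also, the total decrease of $q$ is about $q(u_0)$, so $u_t$ cannot travel far, which is (b).

Inside $\mathbb{B}_{\tx}(r)$, the difference of two runs with the same mini-batches is nearly linear. If it starts along a direction of curvature below $-\gamma$, conclusion (a) fails for $N=K$. The difference would then have to grow too much for both runs to stay in the ball.

\begin{lemma}[Leaving the small ball]\label{lem:small}
If $\lambda_{\min}(\hess)<-\gamma$, the event $E:=\{\n{y_t}\le r\text{ for all }t\le K\}$ is negligible.
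\end{lemma}

The last term of \eqref{eq:svrg} converts distance into decrease.

\begin{lemma}\label{lem:decrease}
Outside a negligible event, a super epoch that ends with $\n{y_\tau}\ge\mathL$ satisfies $f(x_\tau)\le f(\tx)-F$, where $F:=\rho R\mathL^2/4$.
\end{lemma}

Since $\mathL=r$ for Perturbed SVRG, this completes the analysis of its super epochs.

\subsection{Exploiting Negative Curvature - Stabilized SVRG}

For Stabilized SVRG we have to reach the radius $R$. Because $\nabla\hat f(\tx)=0$, the sequence $y_t$ is itself nearly linear as long as $\n{y_t}\le R$, whatever the value of $\rho'$. By part (b) of Lemma~\ref{lem:discount}, a run that stays in the large ball for $T$ steps stays in the small ball for $K$ steps. Lemma~\ref{lem:small} has already excluded that.

\begin{lemma}[Leaving the large ball]\label{lem:large}
For Stabilized SVRG, if $\lambda_{\min}(\hess)<-\gamma$, the event $\{\n{y_t}\le R\text{ for all }t\le T\}$ is negligible.
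\end{lemma}

\subsection{Proof of Main Theorems}\label{sec:main}

\begin{proof}[Proof of Theorems~\ref{thm:p} and~\ref{thm:s}]
Call $x$ a \emph{target} if $\n{\nabla f(x)}\le\mathG$ and $\lambda_{\min}(\nabla^2f(x))\ge-\gamma$. Every target is an $\epsilon$-second-order stationary point. By \eqref{eq:param}, $D=\tdtheta(m\epsilon^2/L)$. For Stabilized SVRG $F=\tdtheta(\epsilon^{1.5}/\sqrt\rho)$, and for Perturbed SVRG $F$ is smaller by a factor $16\sigma^2$. Put
\[
B:=\lceil 2\Delta f/F+\Delta f/D\rceil+2 .
\]
Since $\sqrt\rho/\epsilon^{1.5}=\gamma/\epsilon^2\le L/\epsilon^2$, we have $B\le(\iota\Lambda)^{O(1)}$. Split the first $\iota B$ rounds into $B$ blocks of $\iota$ consecutive rounds. With probability at least $1-\zeta$, these rounds have two properties:
\begin{enumerate}
\item[(i)] No ordinary epoch increases $f$, and each super epoch that does not start at a target decreases $f$ by at least $F$.
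\item[(ii)] Each block contains a super epoch or a productive epoch.
\end{enumerate}
Indeed, the failure of (i) in a given round is negligible by Lemmas~\ref{lem:epoch}, \ref{lem:small}, \ref{lem:decrease} and~\ref{lem:large}. By Lemma~\ref{lem:epoch}, (ii) fails for a given block with probability at most $(2/3)^\iota$.

Assume (i) and (ii). Among the first $\iota B$ rounds, consider those before the first round that starts at a target (all of them, if there is none). By (i), they include at most $\Delta f/F$ super epochs, and at most $\Delta f/D$ ordinary epochs that decrease $f$ by $D$ or more. Every other productive epoch among them is the last round considered or is directly followed by one of these super epochs. So the number of super epochs and productive epochs is at most $2\Delta f/F+\Delta f/D+1<B$. By (ii), one of the first $\iota B$ rounds starts at a target.

Since $n\le mb\le8n$, an ordinary epoch costs $O(n)$ stochastic gradients and a super epoch costs $O(n+bT)$. The cost of reaching the target is therefore
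\[
O\Big(\iota Bn+\frac{\Delta f}F\,bT\Big)
=\tdo\Big(n+\frac{n^{2/3}L\Delta f}{\epsilon^2}+\frac{\Delta f}F\Big(n+\frac{n^{2/3}L}{\sqrt{\rho\epsilon}}\Big)\Big).
\]
Substituting the two values of $F$ gives the two theorems.

Finally, suppose $\gamma>L$. Then the Hessian condition holds everywhere. Keep $m,b,\eta$ and take $\mathG=\epsilon$, which does not affect the proof of Lemma~\ref{lem:epoch}. The first super epoch starts at a target, so $\delta$, $T_{\max}$ and $\mathL$ play no role. The count above applies with all terms containing $F$ deleted.
\end{proof}

\section{Conclusion}

We have derived the second-order guarantee of Stabilized SVRG from one descent inequality, applied to the objective and to two discounted sequences. The proof also separates the roles of the hypotheses. The constant $\rho'$ is used only to leave the small ball, and stabilization is used only to pass from the small ball to the large one. Lemma~\ref{lem:discount} is deterministic and sees the gradient estimator only through an error bound, so the same approach may be useful for other variance reduced methods.

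\appendix

\section{Proofs of Exploiting Large Gradients}\label{app:grad}

We begin with the descent inequality, on which all the other lemmas rest.

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Let $p_t:=u_{t+1}-u_t$ and $S:=\sum_{t<N}\ns{p_t}$. By smoothness and the identity $h_t=p_t+\nabla g(u_t)$,
\[
g(u_{t+1})-g(u_t)\le\inner{\nabla g(u_t)}{p_t}+\tfrac14\ns{p_t}
=\tfrac12\ns{h_t}-\tfrac12\ns{\nabla g(u_t)}-\tfrac14\ns{p_t}.
\]
Cauchy--Schwarz gives $\ns{u_t-u_{s(t)}}\le m\sum_{j=s(t)}^{t-1}\ns{p_j}$, and each $j$ occurs for at most $m$ values of $t$. Hence
\[
\frac12\sum_{t<N}\ns{h_t}\le\sum_{t<N}\Big(\frac{\ns{u_t-u_{s(t)}}}{16m^2}+\kappa^2\Big)\le\frac S{16}+N\kappa^2 .
\]
Summing the first display over $t$ now gives $\frac12\sum_{t<N}\ns{\nabla g(u_t)}+\frac3{16}S\le g(u_0)-g(u_N)+N\kappa^2$. The lemma follows because $\ns{u_t-u_0}\le NS$ for all $t\le N$.
\end{proof}

The random length of an ordinary epoch links the sum of squared gradients to the gradient at its last point.

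\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Generate $x_0,\dots,x_m$ first and draw $\tau$ afterwards. Except with probability $me^{-\iota}\le1/6$, inequality \eqref{eq:noise} holds for all $t<m$. In that case \eqref{eq:svrg} holds with $\hat f=f$, and in particular $f$ does not increase.

Let $J$ be the set of $t\in\{1,\dots,m\}$ with $\n{\nabla f(x_t)}>\mathG$. Mark the $\lfloor m/2\rfloor$ smallest elements of $J$, or all of them if there are fewer. With probability at least $1/2$, $\tau$ is unmarked. Then either $\tau\notin J$, or at least $\lfloor m/2\rfloor+1\ge m/2$ indices $t<\tau$, counting $t=0$, have gradient norm above $\mathG$. In the second case \eqref{eq:svrg} gives a decrease of at least $\eta m\mathG^2/4$. So the epoch is productive with probability at least $1/2-1/6$.
\end{proof}

\section{Proofs of Exploiting Negative Curvature}\label{app:curv}

\subsection{Proof of the Discounting Lemma}

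\begin{proof}[Proof of Lemma~\ref{lem:discount}]
Put $\alpha:=\iota/N\le1/4$ and $\beta:=1-\alpha$, and define
\[
u_t:=\beta^tz_t,\qquad M:=\max_{t\le N}\n{u_t},\qquad
q(u):=\frac\alpha2\ns u+\frac{\beta\eta}2\inner u{\hess u}.
\]
The gradient of $q$ is Lipschitz with constant at most $\alpha+\eta L\le1/2$, and $u-\nabla q(u)=\beta(I-\eta\hess)u$. Therefore
\[
u_{t+1}=u_t-\nabla q(u_t)+h_t,\qquad h_t:=\beta^{t+1}\big(z_{t+1}-(I-\eta\hess)z_t\big).
\]
To bound $h_t$, note that $\beta^t\n{z_j}\le M$ for $j\le t$. Also $1-\beta^{t-s(t)}\le m\alpha$, so
\[
\beta^t\n{z_t-z_{s(t)}}=\n{u_t-\beta^{t-s(t)}u_{s(t)}}\le\n{u_t-u_{s(t)}}+m\alpha M .
\]
Definition~\ref{def:lin} thus gives
\[
\n{h_t}\le\frac{\n{u_t-u_{s(t)}}+m\alpha M}{16\iota m}+\frac M{16N}\le\frac{\n{u_t-u_{s(t)}}}{4m}+\frac M{8N}.
\]
Apply Lemma~\ref{lem:descent} with $g=q$ and $\kappa=M/(8N)$. Since $\max_t\ns{u_t-u_0}\ge M^2/2-\ns{z_0}$, it yields
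\[
\frac{M^2}{16N}-\frac{\ns{z_0}}{8N}\le q(z_0)-q(u_N)+\frac{M^2}{64N}.
\]
By hypothesis $\n{u_N}\le e^{-\iota}\n{z_N}\le\n{z_0}/\sqrt N$, so $-q(u_N)\le\frac{\eta L}2\ns{u_N}\le\frac1{8N}\ns{z_0}$. As $\frac1{4N}\le\frac\alpha2$, we conclude that
\begin{equation}\label{eq:key}
\frac{M^2}{32N}\le q(z_0)+\frac{\ns{z_0}}{4N}\le\alpha\ns{z_0}+\frac{\beta\eta}2\inner{z_0}{\hess z_0}.
\end{equation}
The right side of \eqref{eq:key} is therefore nonnegative, which gives (a) because $2/\beta\le3$. It is also at most $\frac12\ns{z_0}$, so $M\le4\sqrt N\n{z_0}$. For $t\le N/\iota=1/\alpha$ we have $\beta^t\ge(1-\alpha)^{1/\alpha}\ge1/4$. Hence $\n{z_t}\le4M$, which gives (b).
\end{proof}

\subsection{Proofs of Escape}

Put $\omega:=e^{-\iota}\sqrt T R$. For $N\le T$, the growth hypothesis $\n{z_N}\le e^\iota\n{z_0}/\sqrt N$ of Lemma~\ref{lem:discount} holds whenever
\begin{equation}\label{eq:omega}
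\n{z_0}\ge\omega\qquad\text{and}\qquad\n{z_N}\le R .
\end{equation}
For both algorithms, $\omega/\delta\le64\sigma^2Te^{-\iota}\le(\iota\Lambda)^{O(1)}e^{-\iota}$.

\begin{proof}[Proof of Lemma~\ref{lem:small}]
\emph{The coupling.} Let $e_1$ be an eigenvector for $\lambda_{\min}(\hess)$. The line through $x_0$ parallel to $e_1$ meets $\mathbb{B}_{\tx}(\delta)$ in a chord. Draw $x_0'$ uniformly from this chord, and run SVRG from $x_0'$ with the same shift and the same mini-batches. Let $E'$ be the event $E$ for this second run, and put $w_t:=x_t-x_t'$. Given the chord and the mini-batches, $E$ and $E'$ are independent and equally likely. By Jensen's inequality, $\Pr[E]^2\le\Pr[E\cap E']$.

Let $V_k$ be the volume of a $k$-dimensional ball of radius $\delta$, with $V_0=1$. Index the chords by their projections onto $e_1^\perp$. A chord of length $\ell$ has density $\ell/V_d$, and given this chord, $\n{w_0}<\omega$ has probability at most $2\omega/\ell$. The ball contains a double cone of volume $2\delta V_{d-1}/d$, so
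\[
\Pr[\n{w_0}<\omega]\le2\omega V_{d-1}/V_d\le d\omega/\delta .
\]

\emph{The difference is nearly linear.} The vector $\xi_t-\xi_t'$ is the sampling error in \eqref{eq:conc} for
\[
a_i=\big(\nabla f_i(x_t)-\nabla f_i(x_t')\big)-\big(\nabla f_i(x_{s(t)})-\nabla f_i(x_{s(t)}')\big).
\]
Suppose that \eqref{eq:conc} holds for these vectors at every $t<K$, and that $E\cap E'$ occurs. Write $W_t:=\max_{j\le t}\n{w_j}$. Applying \eqref{eq:taylor} for $f_i$ to both brackets, and using $\n{\nabla^2f_i(\tx)}\le L$, gives
\[
\n{a_i}\le L\n{w_t-w_{s(t)}}+2\rho'rW_t .
\]
The shift cancels in the difference of the two runs. By \eqref{eq:taylor} for $f$,
\begin{align*}
\n{w_{t+1}-(I-\eta\hess)w_t}
&\le\eta\n{\xi_t-\xi_t'}+\eta\n{\nabla f(x_t)-\nabla f(x_t')-\hess w_t}\\
&\le\frac{\n{w_t-w_{s(t)}}}{16\iota m}+\eta\Big(\frac{2\iota\rho'r}m+\rho r\Big)W_t .
\end{align*}
Both $\rho'r/m$ and $\rho r$ are at most $\sigma\rho r=\rho R/4$. So the coefficient of $W_t$ is at most $\iota\eta\rho R=1/(16K)$, and $w_0,\dots,w_K$ is nearly linear.

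\emph{Conclusion.} On $E\cap E'$ we also have $\n{w_K}\le2r\le R$. If $\n{w_0}\ge\omega$, then \eqref{eq:omega} holds, and Lemma~\ref{lem:discount}(a) gives
\[
\lambda_{\min}(\hess)\ns{w_0}=\inner{w_0}{\hess w_0}\ge-\frac{3\iota}{\eta K}\ns{w_0}\ge-\gamma\ns{w_0},
\]
a contradiction. Thus $E\cap E'$ can occur only if $\n{w_0}<\omega$ or one of the $K$ instances of \eqref{eq:conc} fails. It follows that $\Pr[E]\le(d\omega/\delta+Ke^{-\iota})^{1/2}$, so $E$ is negligible.
\end{proof}

The second application of Lemma~\ref{lem:discount} is the step that needs stabilization.

\begin{proof}[Proof of Lemma~\ref{lem:large}]
Outside an event of probability at most $\omega/\delta+Te^{-\iota}$, we have $\n{y_0}\ge\omega$, and \eqref{eq:noise} holds for all $t<T$. Suppose in addition that $\n{y_t}\le R$ for all $t\le T$. Since $c=\nabla f(\tx)$,
\[
y_{t+1}-(I-\eta\hess)y_t=-\eta\xi_t-\eta\big(\nabla f(x_t)-\nabla f(\tx)-\hess y_t\big).
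\]
The first term is bounded by \eqref{eq:noise}. By \eqref{eq:taylor}, the second has norm at most $\eta\rho R\n{y_t}=\n{y_t}/(16T)$. So $y_0,\dots,y_T$ is nearly linear and satisfies \eqref{eq:omega}. Lemma~\ref{lem:discount}(b) gives $\n{y_t}\le16\sqrt T\delta=r$ for all $t\le T/\iota=K$. This is the event $E$, which is negligible by Lemma~\ref{lem:small}.
\end{proof}

\subsection{Proof of Function Value Decrease}

It remains to check that the perturbation and the shift cost less than the escape gains.

\begin{proof}[Proof of Lemma~\ref{lem:decrease}]
Except with probability $Te^{-\iota}$, \eqref{eq:noise} holds for all $t<T$. Let $\ell:=\n{y_\tau}\ge\mathL\ge r$. Then $\delta\le\ell/(16\sqrt T)$, and so $\n{x_\tau-x_0}\ge\ell/2$. Since $1/(\eta T)=16\rho R$, inequality \eqref{eq:svrg} gives $\hat f(x_\tau)\le\hat f(x_0)-\rho R\ell^2/2$. Bounding $\hat f(x_0)-\hat f(\tx)$ by smoothness, we obtain
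\[
f(x_\tau)-f(\tx)\le\inner c{y_\tau}+\inner{\nabla f(\tx)-c}{y_0}+\frac{L\delta^2}2-\frac{\rho R\ell^2}2 .
\]
For Stabilized SVRG, the two inner products sum to at most $\mathG\ell\le\rho R\ell^2/8$, because $\ell\ge R$. For Perturbed SVRG, they sum to at most $\mathG\delta\le\rho Rr^2/32\le\rho R\ell^2/8$. Finally, $L\delta^2/2\le\delta^2/(8\eta)\le\rho R\ell^2/128$. Hence $f(x_\tau)-f(\tx)\le-\rho R\ell^2/4\le-F$.
\end{proof}

\section{Tools}\label{app:tools}

We use the following special case of \citet[Theorem 3.5]{pinelis1994}.

\begin{lemma}[Hoeffding's inequality for vectors]
Let $X_1,\dots,X_b$ be independent random vectors in $\R^d$ with mean zero and $\n{X_j}\le A$ almost surely, where $A>0$. For every $\lambda\ge0$,
\[
\Pr\Big[\Big\|\sum_{j=1}^bX_j\Big\|\ge\lambda\Big]\le2\exp\Big(-\frac{\lambda^2}{2bA^2}\Big).
\]
\end{lemma}

Inequality \eqref{eq:conc} is trivial if all $a_i$ vanish. Otherwise, let the $X_j$ be the sampled vectors minus their mean, and take $A=2\max_i\n{a_i}$ and $\lambda=\iota m\max_i\n{a_i}$. Since $b=m^2$ and $\iota\ge9$, the failure probability is at most $2e^{-\iota^2/8}\le e^{-\iota}$.

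\end{document}
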